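# How Much Does the Estimation Distance Cost in Black-Box Stochastic Compositional Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box methods for stochastic compositional optimization (SCO) replace derivatives by finite differences with distance $\mu$ and $b$ directions. Chen, Chen and Gu (NeurIPS 2024) stated upper bounds in terms of these two parameters, and it is not known which of their terms are necessary. We answer this question for learners that evaluate each black-box sample at no more than $b+1$ points, pairwise at least $\mu$ apart. We consider sample functions with bounded derivatives of orders $1,\dots,s$, bounded inner variance, and a Polyak–Łojasiewicz (PL) risk on the unit ball. For this class we determine the minimax excess risk in the white-box, inner, outer and full black-box settings. The bounds match for all sample sizes and dimensions, all $b\ge1$ and all $\mu\le1$, up to constants depending only on the smoothness and PL parameters. The costs of the two black boxes add. For $s=2$, an error of order $\mu^2$ is unavoidable until the sample size reaches the square of the relevant dimension, and it decays afterwards even at fixed $\mu$. For larger $s$, the rate depends on the parity of $b$. A larger intermediate dimension can lower the cost of an outer black box. We also obtain the minimax rate for one client in vertical federated learning with a black-box server.

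## 1 Introduction

Stochastic compositional optimization concerns the problem

$$\min_{w\in\mathcal W}\ F(w)=f(g(w)),\qquad g(w)=\mathbb E_z[g_z(w)],\quad f(v)=\mathbb E_{\bar z}[f_{\bar z}(v)],\tag{1}$$

where $g_z:\mathbb R^p\to\mathbb R^d$ and $f_{\bar z}:\mathbb R^d\to\mathbb R$. The learner has $n$ inner samples and $m$ outer samples. Two standard algorithms are SCGD [2] and SCSC [3], whose generalization was studied in [4]. If the outer derivative is unavailable, it is commonly replaced by

$$\frac1b\sum_{l=1}^b\frac{u_l}{\mu}\big(f_{\bar z}(v+\mu u_l)-f_{\bar z}(v)\big)\tag{2}$$

with random directions $u_l$. The inner derivative is treated likewise.

Chen, Chen and Gu [1] analyze these variants under a PL condition. Their excess risk bounds contain $\mu^2+d/b$ when one function is a black box, and $\mu^4+d^2/b^2+d/b$ when both are. They conclude that a shorter distance helps, that more directions help, and that a second black box may strengthen both dependencies. Upper bounds alone cannot show whether these effects belong to the problem or to the analysis.

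Existing minimax theory covers two extremes.

At one extreme, a sample can be evaluated at arbitrarily close points. Values then give directional derivatives, and $\mu$ disappears from the rate. Duchi et al. [5] established optimal rates for convex problems in this model.

At the other extreme, every value carries independent noise. For strongly convex functions of smoothness order $s$ in dimension $k$, the optimal error after $N$ values is $\min\{1,k^2/N\}^{1-1/s}$. This line of work includes [6, 7, 8], and the sharp dimension dependence for $s>2$ was proved recently by Zhang et al. [9] and Loginov et al. [10]. Lam et al. [11] study minimax finite differences for gradient estimation.

Neither model describes evaluations that share a sample but lie a prescribed distance apart, as those in (2) do. We treat this distance as a restriction on the oracle. To our knowledge, the resulting minimax rate was unknown even without composition. Under the assumptions of Section 2, our contributions are as follows.

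- *Lower bounds for separated probes.* We bound the excess risk of every adaptive randomized learner from below. Separation acts like independent value noise of an explicit size, determined by $\mu$, $b$, the smoothness and the dimension. For $s=2$, the term $\mu^2$ cannot be replaced by $\mu^4$ in any black-box setting.
- *Matching upper bounds.* A two-scale estimator attains the lower bounds without logarithmic factors. Its risk tends to zero at fixed $\mu$ and $b$, and it has no product of inner and outer costs.
- *An application to vertical federated learning (VFL).* We find the minimax rate for a client that receives only separated loss values from the server.

## 2 Preliminaries

Throughout, $\mathcal W$ is the unit ball of $\mathbb R^p$, $F^*=\min_{\mathcal W}F$, and $r=\min\{p,d\}$. We write $\partial H$ for the Jacobian of $H$, with one row per output, and $\partial^jH$ for its $j$-th derivative. Unmarked norms are Euclidean or multilinear operator norms. Appendix A lists the notation.

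Fix an integer $s\ge2$ and constants $L\ge1$ and $\gamma\in(0,1]$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $(s,L,\gamma)$.

**Assumption 1.** The expectations in (1) exist. Almost surely, $g_z$ and $f_{\bar z}$ are $C^s$, with $\|\partial^jg_z\|\le L$ and $\|\partial^jf_{\bar z}\|\le L$ everywhere for $1\le j\le s$.

**Assumption 2.** $\mathbb E\|g_z(w)-g(w)\|^2\le L^2$ for all $w\in\mathcal W$.

**Assumption 3.** For all $w\in\mathcal W$,

$$\max_{y\in\mathcal W}\Big\{\langle\nabla F(w),w-y\rangle-\tfrac12\|y-w\|^2\Big\}\ge\gamma\,(F(w)-F^*).$$

**Remark 1.** For $s=2$, Assumptions 1 and 2 correspond to the Lipschitz, smoothness and variance conditions of [1]. Assumption 3 is the proximal PL condition of [12]. When the constraint is inactive, it reads $\|\nabla F\|^2\ge2\gamma(F-F^*)$. We impose it on the population risk, whereas [1] uses the empirical risk. In our hard instances, every empirical risk $F_S$ is convex on $\mathcal W$ and also satisfies $\|\nabla F_S\|^2\ge F_S-\min_{\mathcal W}F_S$ there.

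**Definition 1.** Let $\mu\in(0,1]$ and let $b\ge1$ be an integer. A set is *admissible* if it has at most $b+1$ points and their pairwise distances are at least $\mu$.

A level of (1) is a *black box* if the learner sees only exact values of its sample functions, and the set of all points probed on each sample is admissible. Probes may be placed anywhere and chosen adaptively, and samples may be revisited. A level is a *white box* if its sample functions are revealed.

For any of the four access settings, the minimax excess risk is

$$\mathcal R=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat w)-F^*].$$

The learner receives $n,m\ge1$ independent samples and returns $\hat w\in\mathcal W$. The supremum is over instances satisfying Assumptions 1–3.

**Remark 2.** Separation is required across all visits to a sample, since two unrestricted visits would recover a directional derivative. Estimator (2) is admissible when each sample is used once and the directions are unit vectors with pairwise inner products at most $1/2$. Our upper bound needs only one value or one derivative from each white-box sample.

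## 3 Main Results

Let $b^\circ$ be the largest odd integer not exceeding $b$. Define the *effective noise* in dimension $D$ by

$$\sigma_D=\mu^s+\mu^{2b}+\min\Big\{\mu^b,\ \frac{\mu^{b^\circ}}{\sqrt D}\Big\}.\tag{3}$$

Define the *price* of a black box with $D$ inputs, $k$ relevant directions and $N$ samples by

$$\Pi(k,D,N)=\frac{k}{bN}+\min\Big\{\mu^{2s},\ \frac{k^2\sigma_D^2}{N}\Big\}^{1-1/s}.\tag{4}$$

Let $\mathbb I_{\rm in}$ and $\mathbb I_{\rm out}$ indicate which levels are black boxes, and put

$$\mathcal E(n,m)=\frac1n+\frac1m+\mathbb I_{\rm in}\,\Pi(p,p,n)+\mathbb I_{\rm out}\,\Pi(r,d,m).\tag{5}$$

### 3.1 The Minimax Excess Risk

**Theorem 1.** *There is a constant $L_s$, depending only on $s$, with the following property. If $L\ge L_s$ and $\gamma\le1/16$, then in each access setting, for all $n,m,p,d,b\ge1$ and $\mu\in(0,1]$,*

$$\mathcal R\gtrsim\min\{1,\mathcal E(n,m)\}.$$

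**Theorem 2.** *Let Assumptions 1–3 hold. In each access setting, Algorithm 1 obeys Definition 1 and satisfies*

$$\mathbb E[F(\hat w)-F^*]\lesssim\min\{1,\mathcal E(n,m)\}.$$

*Hence $\mathcal R\asymp\min\{1,\mathcal E(n,m)\}$ under the conditions of Theorem 1.*

The proofs are in Appendices C and D.

**Algorithm 1** (Two-scale compositional descent).

Set $\alpha=L^2+L^3$, $\beta=\gamma/(6\alpha)$ and $w=0$. Let $T\ge0$ be the least integer with $\beta(1-\beta)^T\min\{n,m\}<1$. For $j=T-1,\dots,0$, take $n_j=\lfloor\beta(1-\beta)^jn\rfloor$ fresh inner samples and $m_j=\lfloor\beta(1-\beta)^jm\rfloor$ fresh outer samples. If $\mathcal E(n_j,m_j)>1/4$, leave $w$ unchanged. Otherwise:

1. Average $\lfloor n_j/2\rfloor$ values $g_z(w)$ to obtain $\hat v$.
2. Use another $\lfloor n_j/2\rfloor$ samples to form an estimate $\hat J$ of $\partial g(w)$.
3. Let $P$ project onto an $r$-dimensional subspace containing the range of $\hat J$. Use the outer samples to form an estimate $\hat c$ of $P\nabla f(\hat v)$.
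4. Set $w\leftarrow\mathrm{Proj}_{\mathcal W}\big(w-\hat J^\top\hat c/(2\alpha)\big)$.

Return $\hat w=w$. Steps 2 and 3 use sample averages for a white box and Proposition 1 (Appendix D) for a black box.

**Remark 3.** The quantity $\sigma_D$ has a simple interpretation. To resolve a function below the scale $\mu$, the learner can place only one probe per sample in the region of interest. The other $b$ probes can only help to predict that sample's noise at this point, and $\sigma_D$ is the order of the best prediction error.

Its three terms come from three kinds of noise: a bump narrower than $\mu$, a radial polynomial, and a general polynomial. The last kind is weaker in high dimension, because an odd Lipschitz function of a random direction has size $D^{-1/2}$.

**Remark 4.** Several ingredients come from earlier work. The localized linear signal in the lower bound is that of [9], and the term $k/(bN)$ uses linear noise as in [5]. Spherical smoothing is from [13], and cancellation of bias across several radii is classical; see [6, 8, 9].

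The new steps are the two-sided determination of $\sigma_D$, the two-scale estimator, and an operator norm bound on $\hat J$ that prevents the two prices from multiplying. We also need an information inequality that allows bounded noise and adaptive revisits.

### 3.2 Consequences for Black-Box SCO

The corollaries below assume the conditions of Theorem 1.

**Corollary 1.** *For $s=2$, the minimax risk has the order of $\min\{1,\mathcal E(n,m)\}$, where*

$$\Pi(k,D,N)\asymp\begin{cases}\dfrac{k}{bN}+\mu^2\min\Big\{1,\dfrac{k}{\sqrt N}\Big\},&b\ge2,\\[3mm]\dfrac kN+\min\Big\{\mu^2,\ \dfrac{k}{\sqrt N}\Big(\mu^2+\dfrac{\mu}{\sqrt D}\Big)\Big\},&b=1.\end{cases}$$

**Table 1.** Black-box terms for $s=2$ and $b\ge2$. The bounds of [1] concern SCGD and SCSC under an empirical PL condition. Ours concern the best learner under Definition 1 and Assumptions 1–3.

| Black box | Upper bound stated in [1] | Minimax order |
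|---|---|---|
| Outer | $\mu^2+d/b$ | $\mu^2\min\{1,r/\sqrt m\}+r/(bm)$ |
| Inner | $\mu^2+d/b$ | $\mu^2\min\{1,p/\sqrt n\}+p/(bn)$ |
| Both | $\mu^4+d^2/b^2+d/b$ | the sum of the two rows above |

**Remark 5.** For $s=2$, the term $\mu^2$ is necessary whenever $N\le k^2$, however many directions are used. Beyond that sample size it can be improved.

With $n=m$ and $n$ iterations, Corollary 2 of [1] has the form

$$\mathcal O\big(n^{-1/2}\log n+\mu^4+d^2/b^2+d/b\big).$$

No learner obeying Definition 1 has such a guarantee for $s=2$. To see this, take $p=d$ and $n=m=b=d^2$, and let $d\to\infty$. The displayed bound tends to $\mathcal O(\mu^4)$, whereas $\mathcal R\gtrsim\mu^2$. These are incompatible for small $\mu$.

The argument needs only the outer black box. It therefore applies to single-pass SCGD and SCSC with uniform unit directions and output in $\mathcal W$, since separation then fails with probability at most $mb^2e^{-d/8}\to0$. It does not directly cover sampling with replacement, which [1] uses.

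A floor of order $\mu^4$ does occur for $s=3$, in all three black-box settings. Thus the exponent is set by smoothness and not by the number of black boxes.

**Corollary 2.** *Fix $p,d,b$, let $n=m=N\to\infty$, and suppose that at least one level is a black box. Then $\mathcal R=\mathcal O(1/N)$ if and only if*

$$\mu=\mathcal O\big(N^{-1/(2(s-1)\min\{b,s\})}\big).$$

**Remark 6.** For $s=2$, a third probe raises the tolerable distance from $N^{-1/2}$ to $N^{-1/4}$, and further probes do not raise it.

In general, $\sigma_D$ has order $\mu^{\min\{b,s\}}$ for bounded $D$, and order $\mu^{\min\{2b,s\}}$ for $D\ge\mu^{-2s}$. So each probe gains one power of $\mu$ in low dimension and two powers in high dimension, until the smoothness is exhausted. Between these regimes, odd and even $b$ behave differently.

**Remark 7.** Once $d\ge p$, the outer price is nonincreasing in $d$. For example, take an outer black box with $s=2$, $b=p=1$, $n=m$ and $\mu=m^{-1/4}$. Then

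$$\mathcal R\asymp m^{-1}+m^{-3/4}d^{-1/2}.$$

The additional coordinates let the learner place its second probe in a direction nearly orthogonal to the sample gradient.

## 4 Applications

In VFL-CZOFO [14], a client differentiates its own embedding $g_z$ and obtains loss values from the server. Both levels use the same sample. We consider one client, with the parameters of all other parties held fixed, so the risk is

$$F(w)=\mathbb E_z\big[f_z(g_z(w))\big].\tag{6}$$

**Corollary 3.** *Consider (6) under Assumptions 1 and 3, with $L\ge L_s$, $\gamma\le1/16$ and $n$ samples. Suppose that $g_z$ is a white box and $f_z$ is a black box in the sense of Definition 1. Then the minimax excess risk has order*

$$\min\{1,\ n^{-1}+\Pi(r,d,n)\}.$$

The proofs of the corollaries are in Appendix E.

**Remark 8.** For $s=2$ and $b\ge2$, the black-box term is $r/(bn)+\mu^2\min\{1,r/\sqrt n\}$. The corresponding term in Corollary 5 of [1] is $d/b+\mu^2$. In particular, a server that enforces separation slows the client down but does not prevent consistency.

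## 5 Conclusions

We determined the minimax excess risk of smooth PL compositional problems under separated probes, jointly in the sample sizes, the dimensions, the number of probes and their distance. Each black box contributes its own additive price, and the distance enters through the floor $\mu^{2s-2}$ and the effective noise (3). We have not optimized the dependence on $s$, $L$ and $\gamma$. The lower bounds do not apply to learners that may evaluate one sample at arbitrarily close points.

## A Notations

| Symbol | Meaning |
|---|---|
| $p,\ d,\ r$ | parameter dimension, intermediate dimension, and their minimum |
| $n,\ m$ | numbers of inner and outer samples |
| $\mu,\ b+1$ | separation and maximum number of probes per sample |
| $q^\circ$ | largest odd integer not exceeding $q$ |
| $(k,D,N)$ | $(p,p,n)$ for the inner level, $(r,d,m)$ for the outer level |
| $\sigma=\sigma_D,\ \Pi,\ \mathcal E$ | the quantities in (3), (4) and (5) |
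| $\varphi$ | standard Gaussian density |

## B Lemmas

**Lemma 1** (standard facts; see [13] and [15, Chapter 5]). *Let $U$ and $V$ be uniform on the unit sphere and the unit ball of $\mathbb R^D$.*

*(a) For a $C^1$ map $H$ and $\rho\ne0$, $\ \frac D\rho\,\mathbb E[H(x+\rho U)U^\top]=\mathbb E[\partial H(x+\rho V)]$.*

*(b) If $\Psi$ is real and $\Lambda$-Lipschitz on the sphere, then $\mathbb Ee^{\lambda(\Psi(U)-\mathbb E\Psi(U))}\le e^{C\lambda^2\Lambda^2/D}$ for all real $\lambda$, with $C$ absolute. In particular, $\mathbb E\Psi(U)^4\lesssim\Lambda^4/D^2$ when $\Psi$ is odd.*

*(c) For an orthogonal projection $P$ of rank $k$, $\ \mathbb E\|PU\|^4=\frac{k(k+2)}{D(D+2)}\le 3k^2/D^2$.*

**Lemma 2.** *Let $U_1,\dots,U_K$ be independent and uniform on the unit sphere of $\mathbb R^D$. Let $\Psi_1,\dots,\Psi_K$ be odd $\Lambda$-Lipschitz maps from this sphere to a Euclidean space, and let $\boldsymbol\Psi$ have columns $\Psi_i(U_i)$. For every fixed $A\in\mathbb R^{K\times q}$,*

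$$\big(\mathbb E\|\boldsymbol\Psi A\|^4\big)^{1/4}\lesssim\Lambda\|A\|\big(1+\sqrt{q/D}\big).$$

*Proof.* By oddness, the columns have mean zero and norm at most $\Lambda$. Fix a unit vector $x$, and put $y=Ax$ and $Z=\|\boldsymbol\Psi y\|$. Independence gives $\mathbb EZ\le\Lambda\|y\|$.

The variable $Z$ is $\Lambda|y_i|$-Lipschitz in $U_i$. Applying Lemma 1(b) to the increments of its Doob martingale gives

$$\mathbb P\big(Z>\Lambda\|A\|(1+t)\big)\le e^{-cDt^2}.$$

A union bound over a $1/2$-net of size $5^q$ yields

$$\mathbb P\big(\|\boldsymbol\Psi A\|>2\Lambda\|A\|(1+t)\big)\le5^qe^{-cDt^2}.$$

Integrating this tail proves the claim. ∎

A *rule with $q$ nodes* consists of reals $(t_l,\lambda_l)_{l\le q}$ such that $0,t_1,\dots,t_q$ are pairwise at least 1 apart. Its error on the monomial $t^j$ is

$$\kappa_j=\mathbb I[j=0]-\sum_l\lambda_lt_l^j.$$

**Lemma 3.** *For each $q\ge1$ there are rules with $q$ nodes of the following two types.*

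- *Type I: $\kappa_j=0$ for all $j<q$.*
- *Type II: $\kappa_j=0$ for all $j<q^\circ$ and for all even $j<2q$.*

*Proof.* For type I, take $t_l=l$ and the Lagrange weights for evaluation at 0.

For type II, let $Q(t)=\prod_{|i|\le(q^\circ-1)/2}(t-i)$. This is an odd polynomial of degree $q^\circ$. Put $\Theta(t)=1$ for odd $q$ and $\Theta(t)=1+t/q$ for even $q$.

The product $\Theta Q$ has degree $q$ and $q$ simple real roots. Hence, for small $\epsilon>0$, the polynomial $\Omega=\Theta Q-\epsilon$ has $q$ simple real roots $t_l$, all nonzero. The proper rational function $-\epsilon\Theta/(t\Omega)$ has residue 1 at zero, so it equals $1/t-\sum_l\lambda_l/(t-t_l)$ for some reals $\lambda_l$.

Multiplying by $t$ and expanding at infinity gives

$$\sum_{j\ge0}\kappa_jt^{-j}=-\frac{\epsilon\Theta}{\Omega}=-\frac{\epsilon}{Q}-\frac{\epsilon^2}{Q\Omega}.$$

The first term on the right is odd and is $\mathcal O(t^{-q^\circ})$. The second is $\mathcal O(t^{-(2q-1)})$. So the required $\kappa_j$ vanish. Dilating the nodes makes them 1-separated and preserves these zeros. ∎

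**Lemma 4.** *Let $\Phi:\mathbb R^D\to\mathbb R^M$ and $\tau:\mathbb R^D\to\mathbb R^k$ be continuous. Suppose that every admissible set $X$ admits a matrix $A\in\mathbb R^{M\times k}$ with*

$$A^\top\Phi(x)=\tau(x)\quad(x\in X),\qquad\|A\|_F^2\le B.\tag{7}$$

*Let $\mathcal K\subset\mathbb R^M$ be compact and symmetric, with standard Gaussian measure at least $1/4$. Then there is a symmetric density $\nu$, supported within distance 2 of $\mathcal K$, with the following property.*

*Let $\xi_1,\dots,\xi_N$ be independent with density $\nu$. Suppose that probing sample $t$ at $x$ returns $\langle\theta,\tau(x)\rangle+\langle\xi_t,\Phi(x)\rangle$. Then every bounded estimator based on admissible probes satisfies, for all $a>0$,*

$$\sup_{\|\theta\|\le a}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{k^2}{40NB+\pi^2k^2/a^2}.$$

*Proof.* **The noise law.** Mollify $\min\{1,(3/2-\mathrm{dist}(\cdot,\mathcal K))_+\}$ with a radial kernel of radius $1/2$. The result $\psi$ is smooth, even, 1-Lipschitz and $[0,1]$-valued. It equals 1 on $\mathcal K$ and vanishes at distance 2 or more from $\mathcal K$. Set $\nu=\psi^2\varphi/Z$, where the normalizing constant satisfies $Z\ge1/4$.

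**The likelihood.** We will bound a Bayes risk, so the learner may be taken to be deterministic. Let $Y$ be its transcript. Temporarily give sample $t$ its own parameter $\theta_t$.

Apply Gram–Schmidt to the vectors $\Phi(x)$ probed on sample $t$, in the order of probing, to obtain $e_{t,1},e_{t,2},\dots$. By (7), any linear relation among these $\Phi(x)$ also holds among the $\tau(x)$. A linearly dependent probe therefore has an answer that is already known, and we ignore it.

Let $A_t$ be the solution of (7), for the final probe set of sample $t$, whose columns lie in the span of the $e_{t,l}$. It is obtained by projecting the columns of $A$, so $\|A_t\|_F^2\le B$. Put $\omega_{t,l}=A_t^\top e_{t,l}$.

The vector $\omega_{t,l}$ is the same linear combination of the $\tau(x)$ as $e_{t,l}$ is of the $\Phi(x)$. Both vectors are thus determined before the corresponding answer arrives. That answer is equivalent to

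$$\langle\xi_t,e_{t,l}\rangle+\langle\theta_t,\omega_{t,l}\rangle.$$

Suppose first that the $\xi_t$ are standard Gaussian. By induction over the probes, each $\langle\xi_t,e_{t,l}\rangle$ is conditionally $\mathcal N(0,1)$, and the unexplored components remain independent standard Gaussians.

Put $\zeta_t=\xi_t+A_t\theta_t$. Let $\mathbb Q$ be the law of $(Y,\zeta)$ under Gaussian noise and zero parameters. Multiplying the one-dimensional likelihood ratios shows that the law of $(Y,\zeta)$ has $\mathbb Q$-density $\prod_t\varphi(\zeta_t-A_t\theta_t)/\varphi(\zeta_t)$.

Changing the noise law to $\nu$ multiplies this density by $\prod_t(\nu/\varphi)(\xi_t)$. The density becomes

$$\prod_{t=1}^N\frac{\nu(\zeta_t-A_t\theta_t)}{\varphi(\zeta_t)}.\tag{8}$$

**The scores.** Since $\nu$ is smooth with compact support and $A_t$ is bounded, (8) and its parameter derivatives are uniformly bounded on bounded parameter sets. We may therefore differentiate under the expectation. Also, $\nabla\nu=0$ wherever $\nu=0$. The score for $\theta_t$ is

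$$S_t=A_t^\top\big(\xi_t-2\nabla\psi(\xi_t)/\psi(\xi_t)\big).$$

The density (8) integrates to 1. Differentiating this identity in $\theta_t$, and then in $\theta_{t'}$, gives $\mathbb ES_t=0$ and $\mathbb E[S_tS_{t'}^\top]=0$ for $t\ne t'$.

Let $\mathbb E'$ denote expectation when $\xi_t$ alone is made Gaussian. Given the other noises, $A_t^\top\xi_t=\sum_l\omega_{t,l}\langle\xi_t,e_{t,l}\rangle$ is a martingale sum. Hence $\mathbb E'\|A_t^\top\xi_t\|^2=\mathbb E'\|A_t\|_F^2\le B$, and

$$\mathbb E\|S_t\|^2=Z^{-1}\,\mathbb E'\big\|A_t^\top\big(\psi(\xi_t)\xi_t-2\nabla\psi(\xi_t)\big)\big\|^2\le4(2B+8B)=40B.$$

**The van Trees argument** [16]. Now set every $\theta_t=\theta$. Give $\theta$ the prior $\varpi$ whose coordinates are independent with density $\delta^{-1}\cos^2(\pi u/(2\delta))$ on $[-\delta,\delta]$, where $\delta=a/\sqrt k$. Then $\mathbb E\|\nabla\log\varpi\|^2=\pi^2k^2/a^2$.

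Integration by parts gives

$$\mathbb E\Big\langle\hat\theta-\theta,\ \sum_tS_t+\nabla\log\varpi(\theta)\Big\rangle=k.$$

The second argument has mean square at most $40NB+\pi^2k^2/a^2$. Cauchy–Schwarz completes the proof. ∎

## C Proofs of the Lower Bounds

**Proof of Theorem 1.** The sum (5) has at most six terms. It suffices to prove a lower bound for each term, truncated at 1.

**Step 1: reduction to estimation.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Put $\chi_\rho(x)=\chi(\|x\|^2/\rho^2)$. This function equals 1 for $\|x\|\le\rho/2$ and 0 for $\|x\|\ge\rho$. By the chain rule, $\|\partial^j\chi_\rho\|\le C_j\rho^{-j}$ in every dimension.

For $u:\mathbb R^D\to\mathbb R$, define

$$|u|_*=\max\Big\{\sup_{\|x\|\le1}|u(x)|,\ \max_{1\le j\le s}\sup_x\|\partial^ju(x)\|\Big\}.$$

All hard sample functions have the form

$$H(x)=\tfrac12\|x\|^2\chi_4(x)+u(x),\qquad u\text{ random},\quad|u|_*\le\tfrac12.$$

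Their mean will be stationary at $(\theta,0)\in\mathbb R^k\times\mathbb R^{D-k}$, with $\|\theta\|\le1/4$. Each $H$ is $1/2$-strongly convex on the unit ball. We embed $H$ in (1) in one of two ways.

- *Inner level,* $(k,D,N)=(p,p,n)$. Take $g_z=(H,0,\dots,0)$ and $f_{\bar z}(v)=v_1$.
- *Outer level,* $(k,D,N)=(r,d,m)$. Take $g_z(w)=(w_1,\dots,w_r,0,\dots,0)$ and $f_{\bar z}=H$.

In both cases the other level is fixed and carries no information. Assumptions 1 and 2 hold once $L\ge L_s$. Writing $w=(x,w')$ with $x\in\mathbb R^k$, strong convexity gives

$$F(w)-F^*\ge\tfrac14\|x-\theta\|^2.\tag{9}$$

To check Assumption 3, let $y'$ be the projection of $w'$ onto the ball of radius $\sqrt{1-\|\theta\|^2}$. Then $y^*=(\theta,y')$ minimizes $F$ on $\mathcal W$, and

$$\|w'-y'\|\le\Big(\sqrt{1-\|x\|^2}-\sqrt{1-\|\theta\|^2}\Big)_+\le\|x-\theta\|.$$

Hence $\|w-y^*\|^2\le8(F(w)-F^*)$. By convexity, the choice $y=w+(y^*-w)/8$ verifies Assumption 3 with $\gamma=1/8-1/16=1/16$.

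By (9), it remains to bound the error of estimating $\theta$ from below.

**Step 2: the term $1/N$.** Take $u(x)=-\xi x_1$, where $\xi\in\{\pm1/4\}$ has mean $\theta_1=\pm1/(16\sqrt N)$. The Kullback–Leibler divergence between the two $N$-sample laws is at most $1/3$. By Pinsker's inequality, every test errs with constant probability, even if the samples are revealed. The risk is therefore $\gtrsim1/N$.

**Step 3: the term $k/(bN)$.** From now on, $u=\langle\theta,\tau\rangle+\langle\xi,\Phi\rangle$. We require

$$|\langle\xi,\Phi\rangle|_*\le\frac{\|\xi\|}{16}\ \text{ for all }\xi,\qquad\mathbb E_{\xi\sim\varphi}|\langle\xi,\Phi\rangle|_*\le\frac1{16}.\tag{10}$$

By Markov's inequality, the set $\{\xi:|\langle\xi,\Phi\rangle|_*\le1/8\}$ has Gaussian measure at least $1/2$. Let $\mathcal K$ be its intersection with a sufficiently large centered ball. The noise given by Lemma 4 then has mean zero and satisfies $|\langle\xi,\Phi\rangle|_*\le1/4$ almost surely.

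Let $x_{[k]}$ denote the first $k$ coordinates of $x$. Choose

$$\tau(x)=-x_{[k]},\qquad\Phi(x)=\frac{x_{[k]}}{16\sqrt k},\qquad a=\frac14.$$

Then (10) holds. Given an admissible set $X$, let $A$ be $-16\sqrt k$ times the orthogonal projection onto the span of $\{x_{[k]}:x\in X\}$. This verifies (7) with $B=256k(b+1)$. Lemma 4 gives risk $\gtrsim\min\{1,k/(bN)\}$.

**Step 4: the distance term.** Write $\sigma=\sigma_D$ and set

$$h=\tfrac14\min\{\mu^{2s},k^2\sigma^2/N\}^{1/(2s)},\qquad\tau(x)=-x_{[k]}\,\chi_h(x),\qquad a=c_1h^{s-1}.$$

For $\|\theta\|\le a$ and $0\le j\le s$, we have $\|\partial^j\langle\theta,\tau\rangle\|\le C_sc_1h^{s-j}$. Choose $c_1=c_1(s)\le1/4$ small enough that $|\langle\theta,\tau\rangle|_*\le1/4$. Since $\|\theta\|\le h/4$, the cutoff equals 1 near $(\theta,0)$, and the mean function is stationary there.

*The noise features.* Let $\Phi$ be $c_2$ times the concatenation of the blocks

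$$\mu^s\chi_{\mu/2}(x),\qquad\chi_1(x)\|x\|^{2j},\qquad D^{-1/2}\chi_1(x)\|x\|^{2j}x^{\otimes i}\qquad(0\le j\le s,\ 1\le i\le s).$$

Blocks of the first two kinds have $|\cdot|_*\le C_s$. A block of the third kind, paired with a tensor $\Xi$, has $|\cdot|_*\le C_sD^{-1/2}\|\Xi\|$.

The operator norm $\|\Xi\|$ is at most the Frobenius norm. For a standard Gaussian tensor of order $i$, it also satisfies $\mathbb E\|\Xi\|\le C_i\sqrt D$. Indeed, take a $1/(2i)$-net in each argument. Then $\|\Xi\|$ is at most twice the largest absolute value of at most $(1+4i)^{iD}$ standard Gaussians. Thus (10) holds for a small $c_2=c_2(s)$.

*Verifying (7).* Let $X$ be admissible. If no point of $X$ has norm at most $h$, take $A=0$.

Otherwise, since $h\le\mu/4$, exactly one point $x_0$ has norm at most $h$. Every other point $x_l$ has norm at least $3\mu/4$, so $\tau(x_l)=0$. We will construct $\Delta$ with

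$$\langle\Delta,\Phi(x_0)\rangle=1,\qquad\langle\Delta,\Phi(x_l)\rangle=0\quad(l\ge1),\qquad\|\Delta\|\lesssim1/\sigma.\tag{11}$$

The first block alone satisfies the equalities with $\|\Delta\|\lesssim\mu^{-s}$. This suffices when $b\ge s$, since then $\sigma\le3\mu^s$.

Suppose that $b<s$. Put $y_l=x_l/\|x_l\|^2$ for $1\le l\le b$, with $y_l=0$ for unused probes. Then $\|y_l\|\le4/(3\mu)$ and $\|x_0\|\|y_l\|\le1/3$. Consider the polynomials

$$Q_1(x)=\prod_{l\le b}\big(1-\|x\|^2\|y_l\|^2\big),\qquad Q_2(x)=\prod_{l\le b}\big(1-\langle x,y_l\rangle\big),$$

and, for even $b$,

$$Q_3(x)=\prod_{l\le b/2}\Big(1-\langle x,y_{2l-1}+y_{2l}\rangle+\|x\|^2\langle y_{2l-1},y_{2l}\rangle\Big).$$

Substitution shows that each polynomial vanishes at every $x_l$ with $l\ge1$. Each factor is at least $2/9$ at $x_0$, and $\chi_1(x_0)=1$. Hence each function $\chi_1Q_i/Q_i(x_0)$ has the form $\langle\Delta,\Phi\rangle$ and satisfies the equalities in (11).

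To bound $\|\Delta\|$, expand the products. A term of degree $j$ contributes $\lesssim\mu^{-j}$ if it contains no linear form, and $\lesssim\sqrt D\mu^{-j}$ otherwise. In $Q_3$, terms of the second kind have degree at most $b-1$. The three constructions therefore give, respectively,

$$\|\Delta\|\lesssim\mu^{-2b},\qquad\|\Delta\|\lesssim\sqrt D\mu^{-b},\qquad\|\Delta\|\lesssim\max\{\mu^{-b},\sqrt D\mu^{-(b-1)}\}.$$

Use $Q_2$ for odd $b$ and $Q_3$ for even $b$. In either case the bound is the reciprocal of the last term of (3). The first block and $Q_1$ give the reciprocals of the other two terms. Taking the best of these constructions proves (11).

Finally, $A=\Delta\,\tau(x_0)^\top$ satisfies (7) with $B\lesssim h^2/\sigma^2$. Lemma 4 and (9) give risk

$$\gtrsim\min\Big\{h^{2s-2},\ \frac{k^2\sigma^2}{Nh^2}\Big\}=h^{2s-2}.$$

Up to a constant, this is the second term of (4). ∎

## D Proofs of the Upper Bounds

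**Proposition 1.** *Let $H_z$ be a random $C^s$ map from $\mathbb R^D$ to a Euclidean space, with mean $H$ and $\|\partial^jH_z\|\le L$ for $1\le j\le s$. Fix a point $x$ and an orthogonal projection $P$ of rank $k$. From admissible probes of $N$ samples one can form a matrix $\hat J$ such that:*

*(a) $\mathbb E\|y^\top(\hat J-\partial H(x)P)\|^2\lesssim N^{-1}+\Pi(k,D,N)$ for every fixed unit vector $y$;*

*(b) if $k=D\le bN$, then $\mathbb E\|\hat J\|^2\lesssim1$.*

*The constants do not depend on the output dimension.*

*Proof.* If $N<3s$, take $\hat J=0$. Otherwise form $3s$ disjoint groups of $N'=\lfloor N/(3s)\rfloor$ samples. Put $\sigma=\sigma_D$ and $h=(k^2\sigma^2/N)^{1/(2s)}$. The second term of (4) is then $\min\{\mu,h\}^{2s-2}$.

**Step 1: splitting the Jacobian.** Choose a rule $(t_l,\lambda_l)_{l\le q}$ from Lemma 3 as follows.

- If $h\ge\mu$ or $b\ge s$, use type I with $q=s$.
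- Otherwise take $q=b$. Use type I if $\mu^b\le\mu^{b^\circ}/\sqrt D$, and type II if not.

Since $q\le s$, the nodes and weights are bounded in terms of $s$.

Let $W$ be uniform on the shell $\{1\le\|W\|\le2\}$ in $\mathbb R^D$. Define

$$R_z(x',W)=H_z(x')-\sum_l\lambda_lH_z(x'+\mu t_lW),\qquad\bar R(x')=\mathbb E\,R_z(x',W).$$

Then

$$\partial H(x)=\sum_l\lambda_l\,\mathbb E\,\partial H(x+\mu t_lW)+\partial\bar R(x).\tag{12}$$

We call the sum the coarse part and the last term the fine part.

**Step 2: the coarse part.** Let $J(\rho)=\mathbb E\,\partial H(x+\rho V)$, with $V$ uniform in the unit ball. A shell is a difference of two balls, so

$$\mathbb E\,\partial H(x+\rho W)=\frac{2^DJ(2\rho)-J(\rho)}{2^D-1}.$$

The coarse part is therefore a combination, with bounded coefficients, of at most $2s$ matrices $J(\rho)$ with $\rho\ge\mu$. We assign one group of samples to each.

Put $\ell=\max\{1,\min\{\lfloor(b+1)/2\rfloor,\lfloor D/7\rfloor\}\}$, so that $\ell\ge\min\{b,D\}/14$. For each sample, draw independent uniform unit vectors $U_1,\dots,U_\ell$. Let $\mathcal G$ be the event that $|\langle U_i,U_j\rangle|\le1/2$ for all $i\ne j$. By Lemma 1(c) and Markov's inequality,

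$$\mathbb P(\mathcal G^c)\le\binom\ell2\frac{48}{D^2}\le\frac12.$$

On $\mathcal G$, probe the admissible set $\{x\pm\rho U_i\}$. Define

$$\Psi_z(U)=\frac{H_z(x+\rho U)-H_z(x-\rho U)}{2\rho},\qquad G_z=\frac{\mathbb I[\mathcal G]}{\mathbb P(\mathcal G)}\,\frac D\ell\sum_{i=1}^\ell\Psi_z(U_i)(PU_i)^\top.$$

By rotation invariance, $\mathcal G$ is independent of each individual $U_i$. Lemma 1(a) therefore gives $\mathbb EG_z=J(\rho)P$.

The map $\Psi_z$ is odd and $L$-Lipschitz. Given $z$, the vectors $D\langle y,\Psi_z(U_i)\rangle PU_i$ are independent, and their common mean has norm at most $L$. By Lemma 1(b,c) and Cauchy–Schwarz, their second moment is $\lesssim k$. Hence

$$\mathbb E\|y^\top G_z\|^2\lesssim1+k/\ell\lesssim1+k/b.$$

So the group average is unbiased and contributes $\lesssim1/N+k/(bN)$ to (a).

For (b), let $\boldsymbol\Psi$ and $\mathbf U$ collect the $K=N'\ell$ columns $\Psi_z(U_i)$ and $U_i$ of the group, including those that were not probed. The group average has norm at most $(2D/K)\|\boldsymbol\Psi\|\|\mathbf U\|$.

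Apply Lemma 2 with $A=I$ to both factors, conditionally on the samples. By Cauchy–Schwarz, the mean square of this norm is

$$\lesssim(D/K)^2(1+K/D)^2=(1+D/K)^2.$$

This is bounded, because $K\gtrsim N\min\{b,D\}\ge D$.

**Step 3: the fine part when $h\ge\mu$.** We estimate it by zero. The rule has $\kappa_j=0$ for $j<s$, so Taylor's formula for $\partial H$ gives $\|\partial\bar R(x)\|\lesssim\mu^{s-1}$. This proves (a) and (b) in this case.

**Step 4: the fine part when $h<\mu$.** Now $q\le b$, so $R_z(x',W)$ can be computed from an admissible set. Write $W=\varrho U$, where $U$ is uniform on the sphere and independent of $\varrho\in[1,2]$. Taylor's formula gives

$$R_z(x',W)=\sum_{j<s}\frac{\kappa_j(\mu\varrho)^j}{j!}\,\partial^jH_z(x')[U,\dots,U]+\mathcal O(\mu^s).$$

For fixed $(z,x',\varrho)$, it follows that

$$R_z=R^0+\Psi(U),\qquad\|R^0\|\lesssim\sigma,\qquad\Psi\text{ is odd with Lipschitz constant}\lesssim\sigma\sqrt D.\tag{13}$$

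For type I, take $\Psi=0$. The whole expression is then $\mathcal O(\mu^q)$, and $\mu^q\le\sigma$ by the choice of rule. For type II, let $\Psi$ be the sum of the odd terms. Its Lipschitz constant is $\lesssim\mu^{b^\circ}\le\sigma\sqrt D$, and the remaining terms are $\lesssim\mu^{2b}+\mu^s$.

By (13) and Lemma 1(b), $\mathbb E\langle y,R_z\rangle^2\lesssim\sigma^2$.

Let $(t'_j,\lambda'_j)_{j\le s}$ be the type I rule with $s$ nodes, and assign one unused group to each node. For every sample in group $j$, draw $W$ and an independent uniform unit vector $u$ in the range of $P$. Compute

$$G'_z=\frac{k}{ht'_j}\,R_z(x+ht'_ju,W)\,u^\top.$$

Average within each group, and combine the groups with weights $\lambda'_j$. The matrix $\hat J$ is the sum of this estimate and the coarse one.

Apply Lemma 1(a) in the range of $P$. It shows that group $j$ has mean $\mathbb E\,\partial\bar R(x+ht'_jV')P$, where $V'$ is uniform in the unit ball of that range. Since $\|\partial^s\bar R\|\lesssim1$, Taylor's formula shows that the combined mean is within $\mathcal O(h^{s-1})$ of $\partial\bar R(x)P$.

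Moreover, $\mathbb E\|y^\top G'_z\|^2\lesssim k^2\sigma^2/h^2$. The fine part therefore contributes

$$\lesssim h^{2s-2}+\frac{k^2\sigma^2}{Nh^2}=2h^{2s-2}$$

to (a), as required.

For (b), split each group average according to (13). The $\Psi$ part has mean zero. The $R^0$ part therefore has the same mean as the whole group, and that mean has bounded operator norm. Its variance in Frobenius norm is $\lesssim k^2\sigma^2/(Nh^2)=h^{2s-2}\le1$.

The $\Psi$ part is present only if $b<s$, in which case $D\le sN$. It equals $\frac{k}{ht'_jN'}\boldsymbol\Psi\mathbf u^\top$, where $\mathbf u\in\mathbb R^{D\times N'}$ collects the vectors $u$. Apply Lemma 2 with $A=\mathbf u^\top$, conditionally on all $(z,u,\varrho)$, and then apply it to $\mathbf u$ itself. This gives

$$\mathbb E\|\boldsymbol\Psi\mathbf u^\top\|^2\lesssim D\sigma^2\,\mathbb E\|\mathbf u\|^2\lesssim\sigma^2(D+N)\lesssim\sigma^2N.$$

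So this part also has mean square norm $\lesssim k^2\sigma^2/(Nh^2)\le1$. ∎

**Proof of Theorem 2.**

*The gradient error.* Consider stage $j$ and condition on its starting point $w$. Let $\hat G=\hat J^\top\hat c$, with $\hat G=0$ if the stage is skipped. We claim that $e=\hat G-\nabla F(w)$ satisfies

$$\mathbb E\|e\|^2\lesssim\mathcal E(n_j,m_j).\tag{14}$$

For a skipped stage, this follows from $\|\nabla F\|\le L^2$.

Otherwise $\mathcal E(n_j,m_j)\le1/4$. In particular $n_j\ge4$, and an inner black box has $p\le bn_j/4\le b\lfloor n_j/2\rfloor$. Hence $\mathbb E\|\hat J\|^2\lesssim1$, by Proposition 1(b) for a black box and by Assumption 1 for a white box.

Put $J=\partial g(w)$. Since $\hat J^\top P=\hat J^\top$,

$$e=\hat J^\top\big(\hat c-P\nabla f(\hat v)\big)+(\hat J-J)^\top\nabla f(\hat v)+J^\top\big(\nabla f(\hat v)-\nabla f(g(w))\big).$$

We bound the mean square of each term.

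- For the first term, condition on $(\hat J,\hat v)$ and apply Proposition 1(a), or the usual variance bound for a white box. The result is $\lesssim m_j^{-1}+\mathbb I_{\rm out}\Pi(r,d,m_j)$.
- For the second term, use the independence of $\hat v$ and $\hat J$ and apply the same bounds. The result is $\lesssim n_j^{-1}+\mathbb I_{\rm in}\Pi(p,p,n_j)$.
- The third term has mean square $\lesssim n_j^{-1}$, by Assumptions 1 and 2.

This proves (14).

*One descent step.* The function $F$ is $\alpha$-smooth. The next iterate $w^+$ minimizes $\langle\hat G,y-w\rangle+\alpha\|y-w\|^2$ over $y\in\mathcal W$. Using Young's inequality twice, we obtain for every $y\in\mathcal W$

$$\begin{aligned}F(w^+)&\le F(w)+\langle\hat G,w^+-w\rangle+\alpha\|w^+-w\|^2+\frac{\|e\|^2}{2\alpha}\\&\le F(w)+\langle\nabla F(w),y-w\rangle+\frac{3\alpha}2\|y-w\|^2+\frac{\|e\|^2}{\alpha}.\end{aligned}$$

Let $y^*$ attain the maximum in Assumption 3, and take $y=w+(y^*-w)/(3\alpha)$. Then

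$$F(w^+)-F^*\le(1-2\beta)(F(w)-F^*)+\|e\|^2/\alpha.$$

*Summing the stages.* The batches use at most $n$ and $m$ samples in total. For $j<T$, each batch is at least a fraction $\frac12\beta(1-\beta)^j$ of the corresponding sample size. Hence $\mathcal E(n_j,m_j)\lesssim(1-\beta)^{-j}\mathcal E(n,m)$, and

$$\mathbb E[F(\hat w)-F^*]\lesssim(1-2\beta)^T+\mathcal E(n,m)\sum_{j\ge0}\Big(\frac{1-2\beta}{1-\beta}\Big)^j\lesssim\mathcal E(n,m).$$

The last step uses $(1-2\beta)^T<1/(\beta\min\{n,m\})$. The excess risk is also always at most $2L^2$, which gives the truncation at 1. ∎

## E Proofs of the Corollaries

**Proof of Corollary 1.** For $s=2$, formula (3) gives $\sigma_D\asymp\mu^2$ when $b\ge2$, and $\sigma_D\asymp\mu^2+\mu/\sqrt D$ when $b=1$. Substitute these into (4). ∎

**Proof of Corollary 2.** In fixed dimension, $\sigma_D$ has order $\mu^{\min\{b,s\}}$. The second term of (4) is $\mathcal O(1/N)$ exactly when $\min\{\mu,\sigma_D\}=\mathcal O(N^{-1/(2(s-1))})$. Since $\sigma_D\le3\mu$, this is the stated condition. ∎

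**Proof of Corollary 3.** The outer hard instances of Appendix C have a deterministic inner map. They are therefore instances of (6), which proves the lower bound.

For the upper bound, fix $w$ and let $P$ project onto the first $r$ coordinates of $\mathbb R^d$. For each sample, the client computes an orthogonal matrix $O_z$ whose first $r$ columns span a space containing the range of $\partial g_z(w)$. Put

$$H_z(x)=f_z(g_z(w)+O_zx),\qquad M_z=\partial g_z(w)^\top O_z.$$

Then $M_z=M_zP$, $\|M_z\|\le L$ and $\nabla F(w)=\mathbb E[M_z\nabla H_z(0)]$. Admissible probes of $H_z$ are admissible probes of $f_z$.

Run the construction of Proposition 1 on $H_z$ at $x=0$, multiplying each sample's transposed contribution by $M_z$ before averaging. The mean identities, Taylor bounds and second moment bounds in that proof hold for each fixed $z$, with $H_z$ in place of $H$. Multiplication by $M_z$ enlarges norms by a factor of at most $L$, and all groups have the same law of $z$.

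The resulting estimate of $\nabla F(w)$ from $N$ samples therefore has mean square error $\lesssim N^{-1}+\Pi(r,d,N)$. The risk (6) is also $\alpha$-smooth, so the descent argument of Theorem 2 completes the proof. ∎
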